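# Exponential Turnpike Property for a Class of Stochastic Linear-Quadratic Optimal Control Problems with Hidden Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control problems whose state matrix, forcing term and cost depend on a finite Markov chain that the controller cannot see. We assume nondegenerate additive noise, positive switching rates, a positive definite cost, a regime-independent input matrix, and one algebraic condition. The condition holds if an arbitrarily weak signal separates the regimes affinely. It also holds, with no signal, for an arbitrary switching plant driven through a known noisy actuator. Under these assumptions, stabilizability is equivalent to exponential convergence of the relative value function, and to the exponential turnpike property. Controls are understood in the weak sense, and the turnpike estimate holds under a suitable coupling. Outside an event of exponentially small probability, the optimal state coincides with a stationary optimal state on the whole middle part of the horizon. No smallness is imposed on the differences between regimes.

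**Keywords.** Turnpike property, hidden regime switching, linear-quadratic, dual control, Wonham filter, stabilizability.

**AMS 2020 Mathematics Subject Classification.** 49N10, 93E11, 93E15, 93E20.

## 1. Introduction

Let $(\Omega,\mathscr F,\mathbb P)$ carry a Markov chain $\alpha(\cdot)$ on $\mathcal M=\{1,\dots,m_0\}$, $m_0\ge2$, with generator $\Lambda=(\lambda_{\imath\jmath})$, and an independent Brownian motion $W=(W_1,W_2)$ in $\mathbb R^n\times\mathbb R^k$. The *state* $X$ and the *signal* $Y$ obey
$$
\begin{cases}
dX(s)=\big[A(\alpha(s))X(s)+Bu(s)+b(\alpha(s))\big]ds+\sigma\,dW_1(s),\\
dY(s)=h(\alpha(s))\,ds+dW_2(s),\\
X(0)=x,\quad Y(0)=0,\quad \alpha(0)\sim p .
\end{cases}\tag{1.1}
$$
The controller sees $(X,Y)$ but not $\alpha$. We allow $k=0$, which means that there is no signal. The *initial pair* $z=(x,p)$ lies in $\mathscr D=\mathbb R^n\times\Delta$, where $\Delta$ is the set of probability vectors on $\mathcal M$. An $\mathbb R^m$-valued control is evaluated by
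$$
J_T(z;u)=\mathbb E\int_0^Tg(X(s),\alpha(s),u(s))\,ds,
$$
where
$$
g(x,\imath,u)=\frac12\Big\langle\begin{pmatrix}Q(\imath)&S(\imath)^\top\\S(\imath)&R(\imath)\end{pmatrix}\begin{pmatrix}x\\u\end{pmatrix},\begin{pmatrix}x\\u\end{pmatrix}\Big\rangle+\Big\langle l(\imath),\begin{pmatrix}x\\u\end{pmatrix}\Big\rangle .
$$

**Problem (HLQ)$_T$.** Given $z\in\mathscr D$, minimize $J_T(z;u)$ over the admissible controls of Definition 2.1. The infimum is denoted by $V_T(z)$.

The following assumptions are in force throughout.

**(A1)** The matrix $\sigma$ is invertible, and $\lambda_*=\min_{\imath\ne\jmath}\lambda_{\imath\jmath}>0$.

**(A2)** The matrices $R(\imath)$ and $Q(\imath)-S(\imath)^\top R(\imath)^{-1}S(\imath)$ are positive definite.

**(A3)** The matrix $B^\top(\sigma\sigma^\top)^{-1}\big(A(\imath),b(\imath)\big)$ is an affine function of $h(\imath)$.

Two basic models satisfy (A3).

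- *A noisy reading of the regime.* The vectors $h(1),\dots,h(m_0)$ are affinely independent, however close to one another. Then $A(\cdot)$, $b(\cdot)$ and $B$ are unrestricted. For two regimes this only asks that $h(1)\ne h(2)$.
- *An unknown plant behind a known actuator.* There is no signal, $X=(X',X'')$, and, with independent noises,
$$dX'=[A_1(\alpha)X'+B_1(\alpha)X''+b_1(\alpha)]ds+\sigma'dW',\qquad dX''=[A_2X+u]ds+\sigma''dW''.$$
Here $A_1,B_1,b_1$ are unrestricted. Even the sign of the plant's input gain may be hidden.

Turnpike theory originated in economic growth [10]. Its continuous-time stochastic linear-quadratic (LQ) version starts with Sun, Wang and Yong [27]; see also [17, 28]. Mei, Wang and Yong [23, 24] introduced regime switching, and mean-field problems and games followed [22, 19]. Turnpikes for LQ problems with partial observation are treated in [16], and ergodic LQ problems with observed random coefficients in [20]. To our knowledge, no existing turnpike theorem allows an unobserved switching coefficient to multiply the state.

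Such a coefficient changes the problem. The speed at which the regime is learned depends on $(A(\imath)-A(\jmath))X$, so the control affects the information as well as the state. Functions quadratic in $x$ are no longer preserved by dynamic programming, and there is no Riccati equation to analyze. Work on these systems has concentrated on stabilization; see Caines and Zhang [5] and the recent criterion of Guo [13].

For partially observed average-cost problems, the optimality equation is solved under various hypotheses in [25, 15, 2, 9]. Finite-horizon and discounted control of the Wonham filter is studied in [7]. Conforti [8] proves exponential turnpike estimates without convexity, for nondegenerate, weakly dissipative diffusions. In our problem the pair formed by the state and the filter can be a degenerate diffusion, and the uncontrolled system can be unstable.

Let $\psi(x)=1+|x|^2$, let $\pi$ be the conditional law of the regime, and let $Z=(X,\pi)$. Suppose that (A1)–(A3) hold and the system is stabilizable. We construct a stationary pair $(\bar Z_\infty,\bar u_\infty)$ and couple it with the optimal pair $(\bar Z_T,\bar u_T)$ of Problem (HLQ)$_T$ so that, for $0\le s\le T-1$,
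$$
\mathbb E\Big[\sup_{[s,s+1]}|\bar Z_T-\bar Z_\infty|^2+\int_s^{s+1}|\bar u_T-\bar u_\infty|^2dt\Big]\le K\psi(x)\big(e^{-\delta s}+e^{-\delta(T-s)}\big),\tag{1.2}
$$
and, for $0\le s\le T/2$,
$$
\mathbb P\big(\bar X_T(t)=\bar X_\infty(t)\ \text{ for all }t\in[s,T-s]\big)\ge1-K\psi(x)e^{-\delta s}.\tag{1.3}
$$
Conversely, (1.2) implies stabilizability. The full statement is Theorem 4.4.

The proof uses no continuity of the optimal feedback. Concavity of the value in the prior shows that acting on a slightly wrong prior costs little, on any horizon. Under (A3), a control that loses little has nearly the optimal law. These two facts make the optimal dynamics mix, and they yield a superlinear recursion for differences of value functions.

Several tools are borrowed. The value function serves as a Lyapunov function, as in [23]. Concavity is used to bound relative values, as in [25, 15]. We also use the filter contraction of [1, 6], Gehring's argument [12], and the weak Harris scheme of [14].

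Section 2 solves the finite-horizon problem. Section 3 derives estimates that are uniform in the horizon. Section 4 contains the main results, and Section 5 discusses their scope.

## 2. Preliminary Considerations

The letter $K$ denotes constants that may change from line to line. They depend neither on the initial pair nor, unless a subscript says so, on the horizon. After multiplying $g$ by a positive number and adding a constant, we may assume
$$\psi(x)+|u|^2\le g(x,\imath,u)\le K(\psi(x)+|u|^2).$$
A hat denotes averaging over regimes; for instance, $\hat g(z,u)=\sum_\imath p_\imath g(x,\imath,u)$. We write $\mathcal E$ for the stochastic exponential and $\|P-P'\|=\sup_F|P(F)-P'(F)|$.

### 2.1. The filter and admissible controls

Put $H(x,\imath)=\big(\sigma^{-1}[A(\imath)x+b(\imath)],\,h(\imath)\big)$. The Wonham filter $\pi$, with $\pi(0)=p$, and the innovation $I$ are defined by
$$
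\begin{aligned}
d\pi_\imath&=(\Lambda^\top\pi)_\imath\,ds+\pi_\imath\langle H(X,\imath)-\hat H(Z),dI\rangle,\\
dI&=\big(\sigma^{-1}(dX-Bu\,ds),\,dY\big)-\hat H(Z)\,ds .
\end{aligned}\tag{2.1}
$$

**Definition 2.1.** (i) An *admissible control* on $[0,T]$ consists of a solution of (1.1) on some probability space and a filtration $(\mathscr G_s)$ such that:

- $X,Y,u$ are progressively measurable, and $\mathbb E\int_0^T|u|^2ds<\infty$;
- $\alpha$ and $W$ are a Markov chain and a Brownian motion for some filtration containing $(\mathscr G_s)$;
- $\mathbb P(\alpha(s)=\imath\mid\mathscr G_s)=\pi_\imath(s)$.

(ii) The system is *stabilizable* if there is $K$ such that every $z$ and $T$ admit an admissible control with
$$\mathbb E\int_0^T(|X|^2+|u|^2)\,ds\le K(T+\psi(x)).$$

The last requirement in (i) says that the controller has no other information on the regime. It holds for square integrable controls adapted to $(X,Y)$; see [21, Chapter 9]. It makes $I$ a $(\mathscr G_s)$-Brownian motion and gives $J_T=\mathbb E\int_0^T\hat g(Z,u)ds$. Stabilizability holds, for example, if $A(\cdot)+B\Theta$ is mean-square stable for one constant matrix $\Theta$. Nonlinear adaptive stabilizers are equally allowed.

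Writing the equation for $X$ in terms of $I$, we get, for every admissible control,
$$
\psi(X(s))\le K_t\Big[\psi(x)+\int_0^s\hat g+\sup_{[0,s]}|I|^2\Big]\quad(s\le t),\qquad
\mathbb E\sup_{[s,s+1]}\psi(X)\le K\,\mathbb E\int_s^{s+1}\hat g .\tag{2.2}
$$
For the second bound, estimate $\sup|X|$ by the time average of $|X|$ plus the oscillation of $X$.

We now use (A3). It provides an affine map $\Gamma:\mathbb R^n\to\mathbb R^{k\times m}$ such that, with $G(x)=\binom{\sigma^{-1}B}{\Gamma(x)}$,
$$
G(x)^\top H(x,\imath)\ \text{ does not depend on }\imath.\tag{2.3}
$$
Define the *corrected observation*
$$\xi=(\xi_1,\xi_2)=\Big(\sigma^{-1}(X-x),\ Y+\int_0^\cdot\Gamma(X)u\,ds\Big).$$
Then $d\xi=[\hat H(Z)+G(X)u]ds+dI$, so the law of $\xi$ is absolutely continuous with respect to Wiener measure $\mathbb W$. By (2.3), $dI$ may be replaced by $d\xi-\hat H(Z)ds$ in the equation for $\pi$. Hence
$$
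X=x+\sigma\xi_1,\qquad\pi=\frac{Mp}{|Mp|_1},\qquad dM=\Lambda^\top M\,ds+\operatorname{diag}\big(\langle H(X,\imath),d\xi\rangle\big)M,\quad M(0)=\mathrm{Id}.
$$
Thus $Z$ is the same functional of $(z,\xi)$ for every control.

A *strategy* is a progressive functional $u(\xi)$ with $\int_0^T|u|^2ds<\infty$, $\mathbb W$-a.s. By (2.3),
$$
L^{u,p}:=\mathcal E\Big(\int\langle\hat H(Z)+G(X)u,d\xi\rangle\Big)=|Mp|_1\,N^u,\tag{2.4}
$$
where $N^u$ does not depend on $p$. So $L^{u,p}$ is linear in $p$.

If $L^{u,p}(T)\mathbb W$ is a probability under which $u$ is square integrable, then $u$ defines an admissible control, and this probability is the law of $\xi$. To see this, take $\alpha$ independent of $\xi$, change measure by $\mathcal E(\int\langle H(X,\alpha)+G(X)u,d\xi\rangle)$, and apply the Girsanov and Bayes formulas with the filtration of $\xi$.

The zero control has a law $P^0_z$ equivalent to $\mathbb W$. Under $P^0_z$, the process $Z$ is the strong solution of an SDE driven by $I$, with locally Lipschitz coefficients of linear growth.

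### 2.2. Two lemmas

For $p,p'$ with positive entries, put
$$q=\max_{\imath,\jmath}\frac{p'_\imath p_\jmath}{p_\imath p'_\jmath},\qquad D(p,p')=\frac{\sqrt q-1}{\sqrt q+1}.$$
Here $\log q$ is Hilbert's projective metric. Put $D(p,p')=1$ if some entry vanishes. Part (ii) below is due to Cohen and Fausti [6]; we include its short proof.

**Lemma 2.2.** *(i) Componentwise, $p\ge(1-4D(p,p'))p'$.*

*(ii) Two filters computed from the same $x$ and $\xi$ satisfy $D(\pi(s),\pi'(s))\le e^{-2\lambda_*s}D(p,p')$.*

*(iii) The variables $1/\min_\imath\pi_\imath(1)$ are tight over any family of initial pairs and admissible controls for which $\mathbb E\sup_{[0,1]}\psi(X)$ is bounded.*

*Proof.* (i) If $D<1$, then $p\ge p'/q$ and $1/q=(1-D)^2/(1+D)^2\ge1-4D$.

(iii) Let $\mathcal E_s=\mathcal E(\int\langle H(X,\imath)-\hat H,dI\rangle)_s$. Since $(\Lambda^\top\pi)_\imath\ge\lambda_*-K\pi_\imath$, variation of constants gives
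$$\pi_\imath(t)\ge\lambda_*\int_0^te^{-K(t-s)}\mathcal E_t\mathcal E_s^{-1}ds>0 .$$
The claim follows because $\mathbb E\sup_{[0,1]}|\log\mathcal E_s|$ is bounded over the family.

(ii) For $s>0$ put $y=Mp$ and $\varrho_\imath=(Mp')_\imath/y_\imath$. Itô's formula gives
$$\frac d{ds}\log\varrho_\imath=\sum_{\jmath\ne\imath}\lambda_{\jmath\imath}\frac{y_\jmath}{y_\imath}\Big(\frac{\varrho_\jmath}{\varrho_\imath}-1\Big).$$
Let $\imath$ maximize and $\jmath$ minimize $\varrho$, so that $q=\varrho_\imath/\varrho_\jmath$. Almost everywhere,
$$\frac d{ds}\log q\le-\lambda_*\Big[\frac{y_\jmath}{y_\imath}\Big(1-\frac1q\Big)+\frac{y_\imath}{y_\jmath}(q-1)\Big]\le-2\lambda_*\frac{q-1}{\sqrt q}.$$
This is the inequality $\dot D\le-2\lambda_*D$. ∎

The next lemma is a standard use of Girsanov's theorem; compare [4].

**Lemma 2.3.** *Suppose $d\xi=\theta\,ds+dI$ on $[0,t]$, where $I$ is a $\mathbb P$-Brownian motion and $\int_0^t|\theta|^2<\infty$ a.s. Let $\bar\theta$ be a progressive functional, $\mathbb W$-a.s. square integrable, such that $\bar P=\mathcal E(\int\langle\bar\theta,d\xi\rangle)_t\mathbb W$ is a probability. Put $\Xi=\int_0^t|\theta-\bar\theta(\xi)|^2ds$. Then, for all events $F$ and all $N>0$,*
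$$
\mathbb P(\xi\in F)\le\mathbb P(\Xi>N)+e^{N/2}\bar P(F)^{1/2},\qquad
\|\mathbb P\circ\xi^{-1}-\bar P\|\le2\big(\mathbb E\sqrt\Xi\big)^{1/2}.
$$

*Proof.* Let $\tau$ be the first time the integral defining $\Xi$ exceeds $N$, and let $\mathbb Q=\mathcal E(-\int\langle\theta-\bar\theta,dI\rangle)_{\tau\wedge t}\,\mathbb P$. Under $\mathbb Q$ the drift of $\xi$ is $\bar\theta(\xi)$ up to $\tau$. Girsanov's formula therefore gives $\mathbb Q(\xi\in F,\ \Xi\le N)\le\bar P(F)$.

The first bound follows from the Cauchy–Schwarz inequality and $\mathbb E^{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^N$. Pinsker's inequality gives $\|\mathbb P-\mathbb Q\|\le\sqrt N$. Hence the distance in the second bound is at most $\mathbb E\sqrt\Xi/\sqrt N+\sqrt N$, and we optimize over $N$. ∎

We use the first bound as follows. If $\mathbb E\sqrt\Xi\le K$ and $\mathbb P(\xi\in F)\ge\eta>0$, then $\bar P(F)\ge\eta'$, where $\eta'>0$ depends only on $K$ and $\eta$.

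### 2.3. The finite-horizon problem

For a Borel function $\varphi$ on $\mathscr D$ with $-K\le\varphi\le K\psi$, define
$$\mathcal S_t\varphi(z)=\inf_u\big\{J_t(z;u)+\mathbb E\varphi(Z(t))\big\}.$$
Thus $V_t=\mathcal S_t0$. We write $|v|_{\hat R}^2=\langle\hat Rv,v\rangle$.

**Proposition 2.4.** *The function $\mathcal S_t\varphi(z)$ is Borel, and $\inf\varphi\le\mathcal S_t\varphi\le K_t\psi$. There is a Borel feedback $\Theta^\varphi(t,z)$ such that, for every admissible $u$ and $t\le T$,*
$$
\mathbb E\Big[\int_0^t\hat g+\mathcal S_{T-t}\varphi(Z(t))\Big]=\mathcal S_T\varphi(z)+\mathcal R,\qquad
\mathcal R=\frac12\mathbb E\int_0^t|u-\Theta^\varphi(T-s,Z)|_{\hat R}^2ds.\tag{2.5}
$$
*The strategy $\Theta^\varphi(T-s,Z(s))$ is admissible and optimal, and the optimal pair is unique in law. Let $P^\varphi_{T,z}$ be the corresponding law of $\xi$. Under it, $Z$ is Markov, and for stopping times $\tau\le T$,*
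$$
\mathbb E\Big[\int_\tau^T\hat g\ \Big|\ \mathscr G_\tau\Big]\le K_T\psi(X(\tau)).\tag{2.6}
$$
*For every admissible $u$, the laws on $[0,t]$ satisfy*
$$
\|\mathbb P\circ\xi^{-1}-P^\varphi_{T,z}\|\le K\Big(\mathcal R\cdot\mathbb E\sup_{[0,t]}\psi(X)\Big)^{1/4}.\tag{2.7}
$$

We call $\mathcal R$ the *regret* of $u$ on $[0,t]$.

*Proof. Step 1. A backward equation.* Let
$$f(z,\zeta)=\min_u[\hat g(z,u)+\langle\zeta,G(x)u\rangle],$$
and let $f_N$ be the same minimum over $|u|\le N/\psi(x)$. Under $P^0_z$, consider
$$
dU=-f(Z,\zeta)\,ds+\langle\zeta,d\xi-\hat H(Z)ds\rangle,\qquad U(T)=\varphi(Z(T)).\tag{2.8}
$$
With $f_N$ in place of $f$, the driver is Lipschitz in $\zeta$. There is then a unique square integrable solution $(U^N,\zeta^N)$, and it is a Borel function of $(T-s,Z(s))$ [11, Theorems 2.1 and 4.1]. The Picard iteration proving this needs only the Markov property and the moment bounds of $Z$. By comparison, $U^N$ decreases in $N$, and $\inf\varphi\le U^N\le K_T\psi(X)$.

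We use the monotone stability theorem [18, Proposition 2.4], localized as in [3]. It concerns a monotone, uniformly bounded sequence of solutions whose drivers have a common quadratic bound and converge locally uniformly. Such a sequence converges to a solution for the limiting driver, and the martingale integrands converge in $L^2$. The hypotheses hold up to the exit time of $X$ from any ball. We obtain a continuous solution of (2.8), with the same bounds and with $\int_0^T|\zeta|^2<\infty$ a.s.

As a monotone limit, $U(s)=\mathsf U(T-s,Z(s))$ with $\mathsf U$ Borel. The process $\zeta$ has the same form. Indeed, using the solution with horizon $t$, define componentwise
$$
\arctan\bar\zeta(t,z)=\limsup_{j\to\infty}\ j\,E^0_z\int_0^{1/j}\arctan\zeta(s)\,ds,\tag{2.9}
$$
with $\bar\zeta=0$ where the right side equals $\pm\pi/2$. This function is Borel, by approximation with $\zeta^N$. The Markov property and Lebesgue's differentiation theorem give $\zeta(s)=\bar\zeta(T-s,Z(s))$ almost everywhere. Let $\Theta^\varphi(t,z)$ be the minimizer in $f(z,\bar\zeta(t,z))$.

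*Step 2. Verification.* Equation (2.8) is a $\mathbb W$-almost sure identity between functionals of $\xi$. It therefore holds under every admissible control, where it reads
$$
dU+\hat g(Z,u)\,ds=\tfrac12|u-\Theta^\varphi|_{\hat R}^2\,ds+\langle\zeta,dI\rangle.\tag{2.10}
$$
Since $\mathbb E\sup_{[0,T]}\psi(X)<\infty$, localization allows us to take expectations at any stopping time. This gives (2.5) with $\mathsf U$ in place of $\mathcal S\varphi$.

Let $\bar u=\Theta^\varphi(T-s,Z)$, and let $\tau_j$ be the first time $|X|+\int_0^\cdot|\bar u|^2$ reaches $j$. The strategy $\bar u\mathbf 1_{[0,\tau_j]}$ is admissible; call its law $P^j$. By (2.10), $E^j\int_0^{\tau_j\wedge T}\hat g$ is bounded in $j$. By (2.2), $P^j(\tau_j<T)\to0$. Hence $L^{\bar u,p}(T)$ has mean one, and $\bar u$ is square integrable by monotone convergence.

So $\bar u$ is optimal and $\mathsf U(t,\cdot)=\mathcal S_t\varphi$. Its density with respect to $P_z^0$ is a multiplicative functional, which gives the Markov property. Estimate (2.6) follows from (2.10). Lemma 2.3 with $\theta-\bar\theta=G(X)(u-\bar u)$ and $|G|^2\le K\psi$ gives (2.7), and hence uniqueness. ∎

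By (2.5), $\mathcal S_{t+s}=\mathcal S_t\mathcal S_s$. Moreover, the restriction of $P^\varphi_{T,z}$ to $[0,t]$ is the optimal law for the terminal cost $\mathcal S_{T-t}\varphi$.

**Lemma 2.5.** *Let $\varphi$ be concave in $p$, and let $p=\theta p'+(1-\theta)p''$ with $0<\theta<1$. The optimal strategy $\bar u$ for $(x,p)$ on $[0,t]$ is admissible for $(x,p')$, and its regret $\mathcal R'$ there satisfies*
$$
\theta\mathcal R'\le\mathcal S_t\varphi(x,p)-\theta\mathcal S_t\varphi(x,p')-(1-\theta)\mathcal S_t\varphi(x,p'').\tag{2.11}
$$
*In particular, $\mathcal S_t\varphi$ is concave in $p$.*

*Proof.* By (2.4), $L^{\bar u,p}=\theta L^{\bar u,p'}+(1-\theta)L^{\bar u,p''}$. Domination shows that $\bar u$ is admissible for both $p'$ and $p''$. For the fixed functional $\bar u$, the running cost is linear in the prior. The terminal cost equals
$$E^{\mathbb W}\big[N^{\bar u}|Mp|_1\,\varphi(X,Mp/|Mp|_1)\big],$$
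evaluated at time $t$, and this is concave in the prior. Now apply (2.5) at $p'$ and at $p''$. ∎

## 3. Uniform Estimates of the Value Function

From here until Theorem 4.4, the system is assumed stabilizable. Thus $V_t\le K_0(t+\psi)$ for some $K_0\ge1$. Let $\mathcal C_L$ be the set of Borel functions that are concave in $p$ and satisfy $-L\le\varphi\le L\psi$.

**Proposition 3.1.** *There is $\rho\in\mathbb R$ with the following property. For each $L$ there are $L',K,\kappa>0$ such that, for all $\varphi\in\mathcal C_L$,*
$$
\mathcal S_t\varphi-\rho t\in\mathcal C_{L'},\qquad E^\varphi_{T,z}\psi(X(s))\le K\big(1+e^{-\kappa s}\psi(x)\big)\quad(s\le T).\tag{3.1}
$$

*Proof.* Put $c_t=\inf V_t$ and $v_t=V_t-c_t\ge0$. The function $c_t$ is nondecreasing.

*Step 1. A recursive inequality.* Choose $C_0\ge1$ with $E^0_z[\int_0^1\hat g+\psi(X(1))]\le C_0\psi(x)$, and put $N=2K_0C_0$. For fixed $T$ let
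$$\bar m=\sup_{t\le T}\sup_z\,[v_t(z)-4K_0\psi(x)]<\infty .$$
We shall bound $\bar m$ independently of $T$. Times $t\le N+1$ contribute at most $K_0(N+1)$.

Let $N+1<t\le T$. Under the optimal control for horizon $N$, some $s\le N$ satisfies $\mathbb E\psi(X(s))\le K_0+\psi(x)/(2C_0)$. Follow that control until $s$, and then use zero for one unit of time. With $t'=t-s-1$ and $K_1=K_0N+4K_0^2C_0$, identity (2.5) gives
$$
v_t(z)-4K_0\psi(x)+\big[c_t-c_{t'}+K_0\psi(x)\big]\le K_1+\mathbb E\,(v_{t'}-4K_0\psi)(Z(s+1)).\tag{3.2}
$$
If the bracket is at least $K_1+1$, then $v_t(z)-4K_0\psi(x)\le\bar m-1$.

*Step 2. The remaining case.* Suppose the bracket is less than $K_1+1$. Choose $z'$ with $V_{t'+1}(z')\le c_t+1$. The optimal law from $z'$ with horizon $t'+1$ satisfies
$$E'\Big[\int_0^1\hat g+v_{t'}(Z(1))\Big]\le K_1+2 .$$
By (2.2) and Lemma 2.2(iii), there is a constant $K_2$ such that, with $P'$-probability at least $1/2$,
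$$|X(1)|\le K_2,\qquad\min_\imath\pi_\imath(1)\ge1/K_2,\qquad v_{t'}(Z(1))\le K_2 .$$
A nonnegative concave function on $\Delta$ satisfies $v(p)\ge\theta v(p')$ whenever $p\ge\theta p'$. Let $p^\circ$ be the uniform vector. On the above event, $X(1)$ therefore lies in
$$F=\{y:\ |y|\le K_2,\ v_{t'}(y,p^\circ)\le K_2^2\}.$$
For the same reason, $v_{t'}\le m_0K_2^2$ on $F\times\Delta$. Lemma 2.3 with $\bar P=\mathbb W$ shows that the Lebesgue measure of $F$ is bounded below by a positive constant.

Return to the control of Step 1. Now $x$ is bounded, so $X(s)$ lies in a fixed ball with probability at least $1/2$. Lemma 2.3, with $\mathbb P=\mathbb W$ and $\bar P$ the zero-control law, gives $\mathbb P(X(s+1)\in F)\ge\eta$ for a constant $\eta>0$. If $\bar m\ge m_0K_2^2$, then (3.2) yields
$$v_t(z)-4K_0\psi(x)\le K_1+(1-\eta)\bar m+\eta m_0K_2^2 .$$
Taking the supremum over all cases gives $\bar m\le K$. Hence $0\le v_t\le K\psi$. Inequality (3.2) at $x=0$ also gives $c_{t+1}-c_t\le K$.

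*Step 3. Second moments.* Under the optimal law for $\varphi=0$, put $y(s)=\mathbb Ev_{T-s}(Z(s))$. By (2.5),
$$\mathbb E\int_s^{s'}\hat g\le y(s)-y(s')+K,\qquad s\le s'\le(s+1)\wedge T.$$
Together with (2.2), this gives
$$y(s+1)\le K\mathbb E\psi(X(s+1))\le K\,[y(s)-y(s+1)+1].$$
Thus $y(s+1)\le\frac K{K+1}y(s)+1$, and $y(j)\le K(1+e^{-\kappa j}\psi(x))$ at integer times. The same inequalities and (2.2) give the moment bound in (3.1) at all times.

*Step 4. Conclusion.* From $V_{t+s}=\mathcal S_tV_s$ and Step 3 we get $c_t+c_s\le c_{t+s}\le c_t+c_s+K$. Fekete's lemma gives $|c_t-\rho t|\le K$ for some $\rho$. For $\varphi\in\mathcal C_L$, Step 3 gives
$$V_t-L\le\mathcal S_t\varphi\le V_t+KL\psi .$$
With Lemma 2.5, this proves the first assertion. Step 3 can now be repeated with $\mathcal S_t\varphi-\rho t+L'$ in place of $v_t$. ∎

Put $\mathcal T_t\varphi=\mathcal S_t\varphi-\rho t$. Fix $L$ so large that $V_t-\rho t\in\mathcal C_L$ for all $t$, and let
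$$\mathcal C=\{\mathcal T_t\varphi:\ \varphi\in\mathcal C_L,\ t\ge0\}\subset\mathcal C_{L'}.$$
This class is invariant under $\mathcal T_t$. All constants below are uniform over $\mathcal C$.

Switching linear systems can have heavy tails [26], so we cannot expect moments of every order. Optimality does provide slightly more than two moments.

**Proposition 3.2.** *There are $r>1$ and $\kappa>0$ such that, for $\varphi\in\mathcal C$ and $\mathcal I=[s,s+1]\cap[0,T]$,*
$$
E^\varphi_{T,z}\Big(\sup_{\mathcal I}\psi(X)+\int_{\mathcal I}|u|^2\Big)^r\le K\big(1+e^{-\kappa s}\psi(x)^r\big).\tag{3.3}
$$

*Proof.* By (3.1), fix $t_0\ge1$ such that $\mathbb E\psi(X(t_0))\le\psi(x)/4$ for all $x$ outside a fixed ball. For a horizon $t\le t_0$, put
$$C=\psi(x)+\int_0^t\hat g,\qquad I^*=\sup_{[0,t]}|I|^2 .$$
Let $y\ge\psi(x)$. Apply (2.6) and (2.2) at the time when $\psi(x)+\int_0^\cdot\hat g$ reaches $y$. This gives
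$$\mathbb E[C;\ C\ge y]\le K_3\,\mathbb E[y+I^*;\ C\ge y].$$
Take $\varepsilon=1/(2K_3)$, multiply by $\varepsilon y^{\varepsilon-1}$, and integrate over $[\psi(x),N]$. With $C_N=C\wedge N$, we obtain
$$\mathbb EC_N^{1+\varepsilon}\le\psi(x)^\varepsilon\,\mathbb EC+\tfrac12\mathbb EC_N^{1+\varepsilon}+K_3\mathbb E[I^*C_N^\varepsilon].$$
Since $\mathbb EC\le K\psi(x)$, Young's inequality and $N\to\infty$ give $\mathbb EC^{1+\varepsilon}\le K\psi(x)^{1+\varepsilon}$. By (2.2), the same bound holds for $\sup_{[0,t]}\psi(X)$.

Now interpolate between $L^1$ and $L^{1+\varepsilon}$. For $r>1$ close to $1$, we get $\|\psi(X(t_0))\|_{L^r}\le\psi(x)/2$ outside the ball. Hence $\mathbb E\psi(X(t_0))^r\le\psi(x)^r/2+K$ for all $x$. Iteration over blocks of length $t_0$, using the Markov property, proves (3.3). ∎

## 4. Main Results

We first show that the optimal law depends little on the prior.

**Lemma 4.1.** *Let $\varphi\in\mathcal C$ and $D=D(p,p')$. Then $|\varphi(x,p)-\varphi(x,p')|\le K\psi(x)D$. Let $\bar u,\bar u'$ be the optimal strategies on $[0,t]$ for $(x,p),(x,p')$, with laws $P,P'$. Then*
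$$
\|P-P'\|\le K\big[(1+t)\psi(x)^2D\big]^{1/4},\qquad E^P\Big[1\wedge\int_0^t|\bar u-\bar u'|^2\Big]\le K\psi(x)D.\tag{4.1}
$$

*Proof.* We may assume $0<D\le1/8$. By Lemma 2.2(i), $p=\theta p'+(1-\theta)p''$ with $\theta=1-4D\ge1/2$. The oscillation of $\varphi(x,\cdot)$ is at most $K\psi(x)$, so concavity gives $\varphi(x,p')-\varphi(x,p)\le K\psi(x)D$. Exchanging $p$ and $p'$ proves the first claim.

Apply this claim to $\mathcal T_t\varphi$ in (2.11). We obtain $\mathcal R'\le K\psi(x)D$, uniformly in $t$. Let $\widetilde P$ be the law produced by $\bar u$ under the prior $p'$. By (2.4), $P\ge\theta\widetilde P$. Hence $\|P-\widetilde P\|\le4D$, and (3.3) gives $\widetilde E\sup_{[0,t]}\psi(X)\le K(1+t)\psi(x)$. Now (2.7) bounds $\|\widetilde P-P'\|$, while $\widetilde E\int_0^t|\bar u-\bar u'|^2\le K\mathcal R'$. ∎

For a block length $\ell\ge1$, define
$$d(z,z')=\begin{cases}1\wedge\ell\,[\psi(x)^2D(p,p')]^{1/4},&x=x',\\1,&x\ne x',\end{cases}\qquad\Psi(z,z')=\psi(x)+\psi(x').$$

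**Lemma 4.2.** *There are $\ell$ and $\gamma>0$ with the following property. For $\varphi\in\mathcal C$, the laws $P^\varphi_{T,z}$ and $P^\varphi_{T,z'}$ have a coupling such that*
$$
\mathbb E\,d(Z(s),Z'(s))\le Ke^{-\gamma s}\Psi(z,z')^{1/2},\qquad s\in\ell\mathbb N,\ s\le T.\tag{4.2}
$$
*For such $s$, and for any difference $f$ of two members of $\mathcal C$,*
$$
|E^\varphi_{T,z}f(Z(s))-E^\varphi_{T,z'}f(Z(s))|\le Ke^{-\gamma s}\Psi(z,z')^r.\tag{4.3}
$$

*Proof.* On the first block put $e(s)=(s\wedge1)(\sigma^{-1}(x-x'),0)$, and couple $\xi$ and $\xi'-e$ maximally. Repeat this on each block from the current states. The construction is measurable, since the densities with respect to $\mathbb W$ can be chosen jointly measurable in the initial pair.

Write $d,\Psi$ for the initial values and $d_\ell,\Psi_\ell$ for the values at time $\ell$. By (3.1), there is $\Psi_0$, independent of $\ell$, such that $\mathbb E\Psi_\ell\le(\Psi+\Psi_0)/4$ for all large $\ell$.

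*Case 1: $d<1$.* Here $e=0$. By (4.1), $\mathbb P(\xi\ne\xi')\le K\ell^{-3/4}d$. On $\{\xi=\xi'\}$ we use Lemma 2.2(ii) and $\mathbb E\psi(X(\ell))^{1/2}\le K\psi(x)^{1/2}$. The constants do not depend on $\ell$, so for large $\ell$,
$$\mathbb Ed_\ell\le K(\ell^{-3/4}+e^{-\lambda_*\ell/2})\,d\le d/2 .$$

*Case 2: $d=1$ and $\Psi\le\Psi_0$.* If $\xi'=\xi+e$, the states agree from time $1$ on, and the filters at time $\ell$ satisfy $D\le e^{-2\lambda_*(\ell-1)}$. For large $\ell$, this gives $d_\ell\le1/2$ on the event $F=\{\psi(X(\ell))\le\ell^2\}$, and also $\mathbb W(F)\ge3/4$. Fix $\ell$ from now on.

The zero control has bounded regret on the block, so $E^0_z\int_0^\ell|\Theta^\varphi|^2\le K$. Apply Lemma 2.3 twice: from $\mathbb W$ to $P^0_z$, and from $P_z^0$ to the optimal law. It follows that every event of $\mathbb W$-measure at least $1/8$ has optimal probability greater than some constant $c>0$. Therefore the density of $\xi$ is at least $c$ outside a set of $\mathbb W$-measure $1/8$.

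The same argument, starting from Wiener measure shifted by $e$, applies to the density of $\xi'-e$. Both densities are thus at least $c$ on a subset of $F$ of measure at least $1/2$. Hence $\mathbb Ed_\ell\le1-c/4$.

*Case 3: $d=1$ and $\Psi>\Psi_0$.* Here $\mathbb E\Psi_\ell\le\Psi/2$.

Following [14], put $\tilde d=[d(1+\varepsilon\Psi)]^{1/2}$. By the Cauchy–Schwarz inequality, the ratio $(\mathbb E\tilde d_\ell/\tilde d)^2$ is bounded in the three cases by
$$\frac{1+\varepsilon\Psi_0}2,\qquad\Big(1-\frac c4\Big)(1+\varepsilon\Psi_0),\qquad\frac{1+\varepsilon\Psi_0/2}{1+\varepsilon\Psi_0}.$$
All three numbers are below $1$ for small $\varepsilon$. Iteration proves (4.2).

By Lemma 4.1, $|f(z)-f(z')|\le K\Psi d$. Hölder's inequality, (3.3) and (4.2) bound the left side of (4.3) by $K\Psi(e^{-\gamma s}\Psi^{1/2})^{1-1/r}$. This gives (4.3) after decreasing $\gamma$. ∎

The next result takes the place of the convergence of Riccati equations. Let $\|f\|_\psi=\sup|f|/\psi$, and put
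$$\omega(t)=\sup_{\varphi,\varphi'\in\mathcal C}\ \inf_{c\in\mathbb R}\|\mathcal T_t\varphi-\mathcal T_t\varphi'-c\|_\psi .$$
This function is bounded. It is nonincreasing because $\mathcal C$ is invariant.

**Proposition 4.3.** *There is $\delta>0$ such that $\omega(t)\le Ke^{-\delta t}$.*

*Proof.* Fix $\varphi,\varphi'\in\mathcal C$ and put $w_t=\mathcal T_t\varphi-\mathcal T_t\varphi'$. Subtracting the identities (2.5) gives
$$
w_T(z)=E^\varphi_{T,z}w_{T-s}(Z(s))+\mathcal R=E^{\varphi'}_{T,z}w_{T-s}(Z(s))-\mathcal R'.\tag{4.4}
$$
Here $\mathcal R\ge0$ is the regret on $[0,s]$ of the $\varphi$-optimal control in the $\varphi'$-problem, and $\mathcal R'\ge0$ is defined symmetrically.

*Step 1. A block with small regret.* Let $s$ be a positive multiple of $\ell$, let $N\ge1$ be an integer, and let $T=t+Ns$. For $0\le j<N$, let $\Pi_j,\Pi_j'$ be the transition kernels of the two optimal processes from time $js$ to time $(j+1)s$. Put
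$$f_j=w_{T-(j+1)s},\qquad\mathcal R_j=w_{T-js}-\Pi_jf_j\ge0 .$$
Thus $\mathcal R_j$ is the regret on the $j$th block, as a function of its starting point. By (4.4) and (3.1),
$$\sum_{j<N}E^\varphi_{T,z}\mathcal R_j(Z(js))\le(E^{\varphi'}_{T,z}-E^\varphi_{T,z})\,w_t(Z(Ns))\le K\omega(t)\psi(x).$$
Choose $j$ whose term is at most $K\omega(t)\psi(x)/N$.

Let $a=(r-1)/(4r)$. By (2.7) and (3.3), $\|\Pi_j-\Pi'_j\|\le K(s\psi\mathcal R_j)^{1/4}$ pointwise. The difference of the kernels annihilates constants, so Hölder's inequality and (3.3) give
$$|(\Pi'_j-\Pi_j)f_j|\le K\omega(t)\,\psi\,\|\Pi_j-\Pi_j'\|^{1-1/r}\le K\omega(t)\,s^a\psi^{1+a}\mathcal R_j^a .$$
We have $(1+a)/(1-a)\le r$ and $1+2a\le r$. A second application of Hölder's inequality yields
$$
E^\varphi_{T,z}\big|(\Pi'_j-\Pi_j)f_j(Z(js))\big|\le K(s/N)^a\omega(t)^{1+a}\psi(x)^r.\tag{4.5}
$$

*Step 2. The recursion.* By (4.4), for any $z'$,
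$$w_T(z')-w_T(z)\le E^{\varphi'}_{T,z'}\Pi'_jf_j(Z(js))-E^\varphi_{T,z}\Pi_jf_j(Z(js)).$$
Replace $\Pi_j$ by $\Pi_j'$ at the cost (4.5). By (4.3), the values of $\Pi_j'f_j$ at two points differ by at most $Ke^{-\gamma s}\Psi^r$. Integrating this bound with the help of (3.3), we get
$$w_T(z')-w_T(z)\le K\varepsilon\,\Psi(z,z')^r,\qquad\varepsilon:=e^{-\gamma s}+(s/N)^a\omega(t)^{1+a}.$$
This holds for all $z,z'$. With $c=w_T(0,p^\circ)$, it gives $|w_T-c|\le K\min\{\varepsilon\psi^r,\psi\}$.

One more block restores the weight $\psi$. By (4.4), (3.1) and (3.3),
$$|w_{T+s}-c|\le K\min\big\{\varepsilon(1+e^{-\kappa s}\psi^r),\ 1+e^{-\kappa s}\psi\big\}\le K(\varepsilon+e^{-\kappa s/r})\psi .$$
For the last inequality, use the first entry where $\psi^r\le e^{\kappa s}$ and the second entry elsewhere. After decreasing $\gamma$, we have proved
$$
\omega(t+(N+1)s)\le K\big[e^{-\gamma s}+(s/N)^a\,\omega(t)^{1+a}\big].\tag{4.6}
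$$

*Step 3. The rate.* Letting $N\to\infty$ and then $s\to\infty$ in (4.6) shows that $\omega(t)\to0$.

Now take $N=1$. By monotonicity, (4.6) holds for all real $s\ge\ell$ with a larger $K$. Hence there is $s_0$ such that, for $s\ge s_0$,
$$\omega(t)\le e^{-\gamma s/2}\quad\Longrightarrow\quad\omega(t+2s)\le e^{-\gamma(1+a/2)s/2}.$$
Choose $t_0$ with $\omega(t_0)\le e^{-\gamma s_0/2}$. Put $s_j=(1+a/2)^js_0$ and $t_{j+1}=t_j+2s_j$. Then $\omega(t_j)\le e^{-\gamma s_j/2}$ and $t_{j+1}\le t_0+Ks_j$. Monotonicity finishes the proof. ∎

We can now state the main theorem.

**Theorem 4.4.** *Under (A1)–(A3), the following are equivalent.*

*(i) The system is stabilizable.*

*(ii) There are $\rho\in\mathbb R$, constants $K,\delta>0$ and a function $V_\infty$ with $|V_\infty|\le K\psi$ such that, for all $z$ and $T$,*
$$
|V_T(z)-\rho T-V_\infty(z)|\le K\psi(x)e^{-\delta T}.\tag{4.7}
$$

*(iii) There is a Borel feedback $\Theta_\infty:\mathscr D\to\mathbb R^m$ whose closed-loop system has a square integrable stationary solution $(\bar Z_\infty,\bar u_\infty)$, with $\bar u_\infty=\Theta_\infty(\bar Z_\infty)$. For every $z$ and $T$, it can be coupled with the optimal pair of Problem (HLQ)$_T$ so that (1.2) and (1.3) hold, with $K,\delta>0$ independent of $z$ and $T$.*

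*When these hold, $\Theta_\infty$ can be chosen so that its closed-loop system has exactly one invariant probability and, from every initial pair,*
$$
J_T(z;\Theta_\infty)\le V_T(z)+K\big(1+\psi(x)e^{-\delta T}\big).\tag{4.8}
$$
*In particular, this feedback attains the minimal long-run average cost $\rho$.*

*Proof.* Clearly (ii) implies (i). Summing (1.2) over integers $s$ shows that (iii) implies (i). Assume (i) from now on.

*Step 1. The value function.* Put $\varphi_t=V_t-\rho t$. For $t,s\ge0$ we have $\varphi_{t+s}-\varphi_t=\mathcal T_t\varphi_s-\mathcal T_t0$. Thus $\|\varphi_{t+s}-\varphi_t-c\|_\psi\le\omega(t)$ for some $c$. By (4.4) and (3.1),
$$\|\varphi_{t+(j+1)s}-\varphi_{t+js}-c\|_\psi\le K\omega(t),\qquad j\ge0 .$$
Average over $j<N$ and let $N\to\infty$. Since $\|\varphi_t\|_\psi$ is bounded in $t$, we get $|c|\le K\omega(t)$.

Hence $\|\varphi_{t+s}-\varphi_t\|_\psi\le Ke^{-\delta t}$, and $\varphi_t$ converges to some $V_\infty\in\mathcal C_L$. This proves (ii). By (4.4) and (3.1), $\mathcal T_s$ is continuous on $\mathcal C$ for $\|\cdot\|_\psi$. Therefore $\mathcal T_sV_\infty=V_\infty$.

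*Step 2. The stationary system.* For the terminal cost $V_\infty$, the solution of (2.8) is $V_\infty(Z(s))+\rho(T-s)$. Its martingale part does not depend on $T$. By (2.9), the feedback $\Theta^{V_\infty}(t,z)=:\Theta_\infty(z)$ does not depend on $t$. Its closed-loop system defines a Markov semigroup $\mathsf P_t$. By (2.5),
$$J_T(z;\Theta_\infty)=\rho T+V_\infty(z)-\mathsf P_TV_\infty(z).$$
Since $V_\infty\ge-L$, this and (4.7) give (4.8).

Fix an initial pair, and let $\nu_j$ be the law of $Z(j\ell)$. By (4.2), $\nu_j$ and $\nu_{j+1}$ have a coupling with $\mathbb Ed\le Ke^{-\gamma j\ell}$. Gluing these couplings gives variables $Z^j\sim\nu_j$ with $\sum_jd(Z^j,Z^{j+1})<\infty$ a.s. Their first components are eventually constant. Their second components are Cauchy for Hilbert's metric, which is complete on the interior of $\Delta$. So $d(Z^j,Z^\infty)\to0$ for some $Z^\infty$. Its law $\mu$ satisfies $\mu(\psi^r)<\infty$ by Fatou's lemma.

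Consider bounded Borel functions with $|f(z)-f(z')|\le K_fd(z,z')$. They include the bounded Lipschitz functions. By (4.2), $\mathsf P_{j\ell}f\to\mu(f)$ pointwise. The computation in Case 1 of Lemma 4.2 shows that $\mathsf P_tf$ is again such a function. Therefore
$$\mu(\mathsf P_tf)=\lim_j\mathsf P_{j\ell}\mathsf P_tf=\lim_j\mathsf P_t\mathsf P_{j\ell}f=\mu(f).$$
So $\mu$ is invariant, and the pointwise convergence shows that it is the only invariant probability. Let $(\bar Z_\infty,\bar u_\infty)$ be the closed-loop pair with initial law $\mu$. It is square integrable by (3.3).

*Step 3. The coupling.* Let $\mathcal I_j=[j\ell,(j+1)\ell]\cap[0,T]$. For two pairs $(Z,u)$ and $(Z',u')$, put
$$\Upsilon_j=\sup_{\mathcal I_j}|Z-Z'|^2+\int_{\mathcal I_j}|u-u'|^2 .$$
Let $\chi_j=1\wedge\Upsilon_j$ if $X=X'$ throughout $\mathcal I_j$, and $\chi_j=1$ otherwise. Let $Z^*$ be the process controlled by $\Theta_\infty$ and started at $z$.

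First couple $Z^*$ with $\bar Z_\infty$ as in Lemma 4.2. Suppose that $d<1$ at the start of a block. By (4.1), the increments of the corrected observations agree on that block with probability at least $1-Kd$. When they do, the states agree and the filters differ by at most $Kd$. The second bound in (4.1) handles the controls. Thus (4.2) gives
$$\mathbb E\chi_j\le K\psi(x)e^{-\gamma j\ell}.$$

Next couple $\bar Z_T$ with $Z^*$. Couple the increments of the corrected observations maximally on each block until they first differ, and independently afterwards. Apply (4.4) with $\varphi=0$ and $\varphi'=V_\infty$. By (4.7) and (3.1), the expected regret of $\bar u_T$ relative to $\Theta_\infty$ on $\mathcal I_j$ is at most $K\psi(x)e^{-\delta(T-j\ell)}$.

By (2.7) and Hölder's inequality, the first difference occurs in $\mathcal I_j$ with probability at most $K\psi(x)e^{-\delta(T-j\ell)/4}$. Before that block the two processes $Z$ agree, and the regret bounds the distance between their controls. Summing a geometric series gives
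$$\mathbb E\chi_j\le K\psi(x)e^{-\delta(T-j\ell)/4}.$$

Glue the two couplings along $Z^*$ and decrease $\delta$. For $(\bar Z_T,\bar u_T)$ and $(\bar Z_\infty,\bar u_\infty)$ we obtain
$$
\mathbb E\chi_j\le K\psi(x)\big(e^{-\delta j\ell}+e^{-\delta(T-j\ell)}\big).\tag{4.9}
$$
Summing over the blocks that meet $[s,T-s]$ proves (1.3). Finally, Hölder's inequality and (3.3) give
$$\mathbb E\Upsilon_j\le\mathbb E\chi_j+\|\Upsilon_j\|_{L^r}(\mathbb E\chi_j)^{1-1/r}\le K(\mathbb E\chi_j)^{1-1/r}+K\psi(x)e^{-\kappa j\ell/r}.$$
Together with (4.9), this proves (1.2) with a smaller $\delta$. ∎

## 5. Concluding Remarks

Under (A1)–(A3), a system with a hidden regime has an exponential turnpike exactly when it is stabilizable. The turnpike is a stationary process of states and beliefs, and its feedback solves the average-cost adaptive control problem.

The result has three restrictions.

- Estimates (1.2) and (1.3) hold for the coupling constructed above. Unlike in [23], the two systems need not be driven by the same $(\alpha,W)$.
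- Closed-loop systems are solved in the weak sense. When $\Gamma=0$, as in the actuator model, $\xi$ and $(X,Y)$ generate the same filtration, so the optimal controls are functions of the observations alone. We do not claim this for general $\Gamma$.
- We do not claim that (A3) is necessary. If it fails, or if $B$ itself depends on the regime, then $Z$ is in general no longer a control-independent functional of $\xi$, and our proof of (2.7) does not apply. That case is not settled here.
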